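# Lower Bounds for Tree-Structured Statistical Modeling by Trace-Penalized Convex Programs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Saunderson, Chandrasekaran, Parrilo and Willsky showed that a semidefinite program (SDP) recovers balanced scalar multiscale autoregressive (MAR) processes from their exact leaf covariance. They left open whether its regularized version is consistent given samples. We show that it does not consistently recover the state dimensions on any tree of depth at least two whose non-leaf vertices have at least three children. This holds for every choice of the trace weights and every convex constraint set containing all scalar processes near the true one. For incoherent processes, under the usual tuning for rank recovery, the SDP asymptotically returns dimension exactly $\min\{s+1,p_v\}$ at a vertex of scale $s$ with $p_v$ leaves, although the true dimension is one. On a fixed tree the extra eigenvalues are small, but we also prove two losses of accuracy. For balanced processes, the Kullback–Leibler error of any fit converging faster than $N^{-1/3}$ in the sample size $N$ is asymptotically at least of order the depth times the efficient error. For a self-similar process with $p$ leaves, the SDP needs $\Omega(\sqrt p/\log^3p)$ samples to reach a small constant relative error whenever its cone parameter exceeds the smallest valid value by a fixed factor, whereas $O(\log^3p)$ samples suffice for another method.**

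## I. Introduction

An MAR process is a Gaussian state space model whose dynamics run from the root of a tree to its leaves. The covariance of its leaves is a sum of positive semidefinite terms, one for each vertex. These terms have prescribed supports, low ranks, and nested column spaces. Nesting is what keeps the states small: all the ancestors of a vertex influence the leaves below it through one subspace.

Saunderson, Chandrasekaran, Parrilo and Willsky [1] proposed finding this decomposition by an SDP. A weighted trace promotes low rank, and a convex cone $\mathcal K_M$ enforces nesting. They showed that scalar processes satisfying a balance condition are recovered from the exact covariance. For sample covariances they added a least-squares loss, reported successful simulations on trees of depth two, and left open consistency, the choice of tuning parameters, and the use of other losses. We study the statistical counterpart of their notion of recovery.

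*Definition 1:* A procedure is *consistent* for an MAR process if, as the number of samples grows, the fitted leaf covariance converges in probability to the true one and the fitted process has the true state dimensions with probability tending to one.

We show that the exact recovery theorem of [1] cannot be strengthened to consistency, however much the balance condition is tightened. Our results concern scalar processes on trees of depth $t\ge2$ in which every non-leaf vertex has at least three children. The constraint set must contain all scalar processes near the true one. For $\mathcal K_M$ this holds once $M$ exceeds the smallest value for which the true process is feasible.

1. For every such convex constraint set, almost surely no choice of trace weights returns a scalar process near the true one. This also holds for the Gaussian likelihood loss (Thm. 1).
2. For balanced processes, every least-squares fit with error $o_P(N^{-1/3})$ needs state dimension at least $\min\{s,p_v\}$ at scale $s$, with probability tending to one. It also loses a factor of order at least $t$ in Kullback–Leibler error (Thm. 2).
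3. For incoherent processes, the cone $\mathcal K_M$, and strictly decreasing weights of order between $N^{-1/2}$ and $N^{-1/4}$, the limiting state dimension is exactly $\min\{s+1,p_v\}$ (Thm. 3).
4. On a family of self-similar processes, if $M$ exceeds its smallest valid value by a fixed factor, the SDP needs a number of samples exponential in $t$ to be accurate (Thm. 4). Another method needs only $O(t^3)$.

The cause of the first three results is that a convex constraint of this kind cannot enforce nesting to first order. Each term of the decomposition rotates to fit its own part of the noise, and nesting can then hold only if the states are enlarged.

For a single low-rank matrix, trace penalties are rank consistent when a suitable dual certificate is nondegenerate [2], [3]. Fadili, Malick and Peyré [4] bound the excess rank that occurs when it is degenerate. In Thm. 3 the certificate for every individual term is nondegenerate, and the excess comes from the coupling between scales. That convex methods can fail to exploit several structures at once is known for matrices that are both sparse and of low rank [5], through a different argument. Our certificates adapt the construction in [1] and use ideas from [6] and [7]. Polylogarithmic sample bounds for deep Gaussian trees are due to Mossel, Roch and Sly [8], and our comparison estimator is a variant of theirs.

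Secs. II and III describe the processes and the programs. Sec. IV proves inconsistency, and Sec. V determines its extent on a fixed tree. Sec. VI treats growing trees.

## II. Preliminaries

### A. Trees

The tree has vertex set $\mathcal V$, root $r$, and $p$ leaves, all at distance $t\ge2$ from $r$. Non-leaf vertices are called *latent*. We assume throughout that **every latent vertex has at least three children**, as [1] recommends. Hence $p\ge3^t$ and $|\mathcal V|<3p/2$.

A vertex $v$ has parent $\mathcal Pv$, children $\mathcal Cv$, and scale $s(v)$, its distance from $r$. We write $[r,v]$ for the path from $r$ to $v$, including both ends. There are $p_v$ leaves at or below $v$, and $D_v$ is the coordinate projector of $\mathbb R^p$ onto them. For $a\in\mathbb R^p$ we put $a_v=D_va$. Unmarked norms are Euclidean for vectors and spectral for matrices.

### B. Scalar MAR Processes

A scalar MAR process satisfies $x_v=A_vx_{\mathcal Pv}+w_v$ with $A_v\ne0$. The variables $x_r$ and $w_v$ are independent centered Gaussians with positive variances. After rescaling the states, the leaf covariance is

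$$\Sigma=\sum_{v\in\mathcal V}L_v^\star,\qquad L^\star=L(a,Q):=(Q_va_va_v^T)_{v\in\mathcal V},$$

where $a\in\mathbb R^p$ has no zero entry and every $Q_v>0$. We put $e_v=a_v/\|a_v\|$.

*Definition 2:* The process is *balanced* if, for every latent $v$ and every $u\in\mathcal Cv$,
$$\|a_u\|\le\sum_{u'\in\mathcal Cv\setminus\{u\}}\|a_{u'}\|.$$
It is *incoherent* if $\|a_u\|^2<\frac12\|a_v\|^2$ for all such $u$ and $v$.

Balance is the condition of [1], with the states normalized so that $|A_u|=\|a_u\|/\|a_{\mathcal Pu}\|$. Incoherence is the condition of [7], imposed at each vertex. It implies balance, and it holds when siblings have nearly equal norms.

We observe $N$ independent samples of the leaves. Their second moment matrix is $\hat\Sigma$, and $E=\hat\Sigma-\Sigma$. On a fixed tree, $\sqrt N E$ converges in law to a standard Gaussian on the space $\mathbb S^p$ of symmetric matrices equipped with the Fisher norm
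$$\|\Delta\|_\Sigma^2=\tfrac12\operatorname{tr}(\Sigma^{-1}\Delta\Sigma^{-1}\Delta).$$

## III. Convex Programs for Covariance Decomposition

A *decomposition* is a family $L=(L_v)_{v\in\mathcal V}$ with $L_v=D_vL_vD_v\succeq0$. Its sum is $S(L)$. It is *nested* if $\operatorname{range}(D_uL_v)\subseteq\operatorname{range}(L_u)$ whenever $u$ is a latent child of $v$. A nested decomposition describes an MAR process with state dimension $\operatorname{rank}L_v$ at each latent $v$ [1].

For a closed convex set $\mathcal K$ of decompositions and weights $\tau_0\ge\dots\ge\tau_t\ge0$, consider

$$\min_{L\in\mathcal K}\ \tfrac12\|\hat\Sigma-S(L)\|_F^2+\sum_v\tau_{s(v)}\operatorname{tr}L_v.\tag{1}$$

The approximate decomposition SDP of [1] has $\tau_s=\gamma\lambda_s$ and $\mathcal K=\mathcal K_M$, the set of decompositions satisfying

$$F_v(L):=M\sum_{u\in\mathcal Cv}L_u-L_v\succeq0\qquad\text{for } s(v)\le t-2.\tag{2}$$

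Every member of $\mathcal K_M$ is nested.

*Definition 3:* The set $\mathcal K$ is *admissible* at $(a,Q)$ if, for some $\alpha>0$, it contains $L(a',Q')$ whenever $\|a'-a\|\le\alpha$ and $\max_v|Q_v'-Q_v|\le\alpha$.

For $L(a,Q)$, condition (2) says that $M\operatorname{diag}(Q_u)_{u\in\mathcal Cv}\succeq Q_v\mathbf1\mathbf1^T$. So the true process is feasible exactly when

$$M\ge M^\star:=\max_{s(v)\le t-2}Q_v\sum_{u\in\mathcal Cv}Q_u^{-1},$$

and $\mathcal K_M$ is admissible whenever $M>M^\star$. The convex hull of an arbitrarily small compact neighborhood of the true process among scalar processes is also admissible.

Let $\hat L$ be a minimizer of (1), and put

$$\hat S=S(\hat L),\qquad R=\hat\Sigma-\hat S,\qquad G_v=\tau_{s(v)}D_v-D_vRD_v.$$

With $\langle G,L\rangle=\sum_v\operatorname{tr}(G_vL_v)$, optimality gives

$$\langle G,L-\hat L\rangle\ge0\qquad\text{for all }L\in\mathcal K.\tag{3}$$

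In Secs. IV and V the process is fixed. Positive constants $c,C$ depend only on the process and on $\alpha$.

## IV. Inconsistency of the Convex Programs

For $\Delta\in\mathbb S^p$ define $\mathcal A_a(\Delta)=(D_v\Delta a_v)_{v\in\mathcal V}$. The target space $\bigoplus_v\operatorname{range}(D_v)$ has dimension $(t+1)p$.

*Lemma 1:* If $a$ has no zero entry, then $\mathcal A_a$ is onto.

*Proof:* We show that the adjoint $\mathcal A_a^*z=\frac12\sum_v(a_vz_v^T+z_va_v^T)$ is injective. Let $\mathcal A_a^*z=0$, and suppose inductively that $z$ vanishes at the strict ancestors of $v$.

If $v$ is latent and the leaves $i,j$ lie below different children of $v$, the $(i,j)$ entry gives $z_v(i)/a(i)+z_v(j)/a(j)=0$. Applying this to leaves below three different children gives $z_v=0$. If $v$ is a leaf, its diagonal entry gives $z_v=0$. ∎

The next lemma is the main observation. The terms of $L(a,Q)$ share the single vector $a$, so one might expect optimality to impose only $p$ equations on their directions. But a linear functional that is minimized over $\mathcal K$ at $L(a,Q)$ is also minimized at every nearby $L(a,Q')$. This separates the equations vertex by vertex.

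*Lemma 2:* Let $\mathcal K$ be admissible at $(a,Q)$, let $G_v=D_vG_vD_v$ be symmetric, and put $\|G\|=\max_v\|G_v\|$. Suppose $\eta\ge0$ and $\langle G,L-L(a,Q)\rangle\ge-\eta$ for all $L\in\mathcal K$. Then for every $v$,

$$|a_v^TG_va_v|\le\eta/\alpha,\qquad\|G_va_v\|\le C\big(\eta+\sqrt{\eta\|G\|}\big).$$

*Proof:* Replacing $Q_v$ by $Q_v\pm\alpha$ gives the first bound.

Let $Q'$ be either $Q$ or the result of increasing $Q_v$ by $\alpha$, and put $g(Q')=\sum_uQ'_uG_ua_u$. Testing with $L(a+y,Q')$, where $\|y\|\le\alpha$, gives
$$-\eta\le\eta+2y^Tg(Q')+C\|G\|\|y\|^2.$$
Take $y$ opposite to $g(Q')$ and optimize its length. This gives $\|g(Q')\|\le C(\eta+\sqrt{\eta\|G\|})$. The two choices of $g(Q')$ differ by $\alpha G_va_v$. ∎

**Theorem 1:** Let $\mathcal K$ be admissible at the true process. There is $\delta>0$ such that, for every $N\ge p$, the following holds almost surely. For no choice of weights does (1) have a minimizer that is nested, has rank one at every latent vertex, and satisfies $\|\hat S-\Sigma\|<\delta$.

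The same holds for any loss whose negative gradient in $S$, near $\Sigma$, is $\Lambda_S(\hat\Sigma-S)$, where $\Lambda_S$ is an invertible linear map that is continuously differentiable in $S$. This includes the Gaussian negative log-likelihood, for which $\Lambda_S(\Delta)=\frac12S^{-1}\Delta S^{-1}$.

*Proof:* Suppose $\hat L$ is such a minimizer, and write $\hat L_r=Q_ra'a'^T$. For leaves $i,j,k$ below three different children of $r$,
$$Q_ra'(i)a'(j)=\hat S_{ij},\qquad Q_ra'(i)^2=\hat S_{ij}\hat S_{ik}/\hat S_{jk}.$$
So for small $\delta$ we may take $a'$ close to $a$. Nesting and the rank assumption then give $\hat L=L(a',Q')$ for some $Q'$. If $v$ is the last vertex common to $[r,i]$ and $[r,j]$, where $i=j$ is allowed, then
$$\hat S_{ij}=a'(i)a'(j)\sum_{u\in[r,v]}Q'_u.$$
Hence $Q'$ is close to $Q$. We choose $\delta$ so small that $\mathcal K$ is admissible at $(a',Q')$.

Inequality (3) holds with $R=\Lambda_{\hat S}(\hat\Sigma-\hat S)$. Lem. 2, applied at $(a',Q')$ with $\eta=0$, gives
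$$\mathcal A_{a'}(R)=(\tau_{s(v)}a'_v)_{v\in\mathcal V}.$$
By Lem. 1, the tuples $(a',Q',\tau,R)$ satisfying this equation form a smooth manifold of dimension
$$p+|\mathcal V|+(t+1)+\dim\mathbb S^p-(t+1)p.$$
This is less than $\dim\mathbb S^p$, because $|\mathcal V|<3p/2$, $p\ge9$ and $t\ge2$. Now $\hat\Sigma=\hat S+\Lambda_{\hat S}^{-1}R$ is a continuously differentiable function of the tuple, so it lies in a fixed set of Lebesgue measure zero. For $N\ge p$ the matrix $\hat\Sigma$ has a density. ∎

Thus no rule for choosing the weights, even from the data, makes (1) consistent in the sense of Def. 1.

## V. Analysis of the Fitted State Dimensions

### A. Dual Certificates and the Residual

Write $\mathcal A=\mathcal A_a$ and $\Pi_v=D_v-e_ve_v^T$. We use the theorem of Delorme and Poljak [6]: if $|\beta_i|\le\sum_{j\ne i}|\beta_j|$ for all $i$, then some positive semidefinite matrix with unit diagonal annihilates $\beta$.

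*Lemma 3:* If the process is balanced, there is $Y\in\mathbb S^p$, depending linearly on $\tau$, such that for all $v$
$$G_v^\star:=\tau_{s(v)}D_v-D_vYD_v\succeq0,\qquad G_v^\star a_v=0.$$
If it is incoherent, we can also arrange that $Y\in\operatorname{range}(\mathcal A^*)$ and that $G_v^\star\succeq c(\tau_{s(v)}-\tau_{s(v)+1})\Pi_v$ for latent $v$.

*Proof:* Fix a latent $v$ and put $\beta_u=\|a_u\|/\|a_v\|$ for $u\in\mathcal Cv$. By [6] there is a symmetric $\Omega\preceq I$ with zero diagonal and $\Omega\beta=\beta$. The matrix $W_v=\sum_{u,u'\in\mathcal Cv}\Omega_{uu'}e_ue_{u'}^T$ satisfies
$$W_v\preceq D_v,\qquad W_va_v=a_v,\qquad D_uW_vD_u=0\quad(u\in\mathcal Cv).$$
Put $\mu_v=\tau_{s(v)}-\tau_{s(v)+1}$ and $Y=\tau_tI+\sum_{v\text{ latent}}\mu_vW_v$. Then $G_v^\star=\sum_u\mu_u(D_u-W_u)$, where $u$ ranges over the latent vertices at or below $v$. This proves the first claim.

In the incoherent case put $k_u=1/(1-2\beta_u^2)>0$, and for $u\ne u'$ take
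$$\Omega_{uu'}=\frac{\beta_u\beta_{u'}(k_u+k_{u'})}{1+\sum_{j\in\mathcal Cv}\beta_j^2k_j}.$$
Since $\sum_u\beta_u^2=1$, we have $\Omega\beta=\beta$. All off-diagonal entries are positive, so by the Perron–Frobenius theorem $1$ is the largest eigenvalue and is simple. Hence $D_v-W_v\succeq c\Pi_v$.

Finally, with $z=\sum_uk_ua_u$, the matrix $W_v$ is a multiple of $a_vz^T+za_v^T-2\sum_uk_ua_ua_u^T$. This lies in $\operatorname{range}(\mathcal A^*)$, as does $I$. ∎

Define
$$\rho=R-Y,\qquad\nu=\|E\|_F+\tau_0,\qquad\eta=\langle G,L^\star-\hat L\rangle,\qquad\zeta=\langle G^\star,\hat L\rangle.$$
For admissible $\mathcal K$, (3) and Lem. 3 give $\eta,\zeta\ge0$. Since $G_v^\star-G_v=D_v\rho D_v$ and $\langle G^\star,L^\star\rangle=0$,

$$\eta+\zeta=\langle\rho,\hat S-\Sigma\rangle,\qquad\hat S-\Sigma=E-Y-\rho.\tag{4}$$

*Lemma 4:* Let the process be balanced and $\mathcal K$ admissible. Then $\|\rho\|\le C\nu$. If $\nu\le1$, then $\|\mathcal A\rho\|\le C\nu^{3/2}$. If in addition the process is incoherent, then
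$$\zeta+\|\rho\|^2\le C(\|E\|^2+\nu^3),\qquad\|\mathcal A\rho\|\le C(\|E\|\nu^{1/2}+\nu^2).$$

*Proof:* By (4),
$$\eta+\zeta+\|\rho\|_F^2=\langle\rho,E-Y\rangle.\tag{5}$$
Hence $\|\rho\|\le C\nu$, $\eta\le C\nu^2$ and $\|G\|\le C\nu$. By (3), $\langle G,L-L^\star\rangle\ge-\eta$ on $\mathcal K$. Also $(\mathcal A\rho)_v=-G_va_v$. For $\nu\le1$, Lem. 2 therefore gives
$$\|\mathcal A\rho\|\le C\sqrt{\eta\nu}\le C\nu^{3/2}.\tag{6}$$

In the incoherent case $Y\in\operatorname{range}(\mathcal A^*)$, so
$$|\langle\rho,Y\rangle|\le C\nu\|\mathcal A\rho\|\le\tfrac12\eta+C\nu^3.$$
Insert this and $\langle\rho,E\rangle\le\frac12\|\rho\|_F^2+\frac12\|E\|_F^2$ in (5). We get $\eta+\zeta+\|\rho\|_F^2\le C(\|E\|^2+\nu^3)$. The first inequality in (6) finishes the proof. ∎

### B. A Lower Bound for Every Admissible Constraint Set

Let $\mathrm{KL}$ be the Kullback–Leibler divergence $D(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\hat S))$.

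**Theorem 2:** Let the process be balanced and $\mathcal K$ admissible. Let the weights be chosen in any way, possibly from the data, such that $\|\hat S-\Sigma\|=o_P(N^{-1/3})$. This holds in particular if $\tau_0=o_P(N^{-1/3})$. Then:

1. With probability tending to one, every MAR process on the tree with leaf covariance $\hat S$ has state dimension at least $\min\{s(v),p_v\}$ at each latent $v$.
2. For every $y>0$,
$$\liminf_{N\to\infty}\Pr(2N\cdot\mathrm{KL}>y)\ge\Pr\big(\chi^2_{(t+1)(p-1)}>y\big).$$

*Proof:* Put $d=\|\hat S-\Sigma\|$. By (4) and Lem. 4, $d\le C\nu$, which proves the assertion about $\tau_0$.

Conversely, (4) gives $\eta\le C\nu d$. The first bound of Lem. 2, at the root, gives
$$\tau_0\le\|R\|+C\eta\le\|E\|+d+C\nu d.$$
So $\nu\le C(\|E\|+d)$ when $d$ is small, and hence $\nu=o_P(N^{-1/3})$. Lems. 3 and 4 now give

$$\mathcal A(\hat S-\Sigma)=\mathcal AE-(\tau_{s(v)}a_v)_{v\in\mathcal V}+o_P(N^{-1/2}).\tag{7}$$

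*Part 1.* Let $r=v_0,\dots,v_s=v$ be the path to $v$, with $s\ge1$. For $1\le j\le s$ put $y_j=a_{v_{j-1}}-a_{v_j}$. These vectors vanish on the leaves below $v$. For any $\Delta\in\mathbb S^p$,
$$D_v\Delta y_j=D_v\big[(\mathcal A\Delta)_{v_{j-1}}-(\mathcal A\Delta)_{v_j}\big].$$
By Lem. 1, the map $\Delta\mapsto(D_v\Delta y_j)_{j\le s}$ is therefore onto the $p_v\times s$ matrices.

Each $D_v\Sigma y_j$ is a positive multiple of $e_v$. So the numbers $e_v^T\hat Sy_j$ converge in probability to positive constants. By (7), the vectors $\sqrt N\,\Pi_v\hat Sy_j$ converge jointly in law to a nondegenerate Gaussian $(p_v-1)\times s$ matrix.

Thus, after an invertible row transformation, the matrix $(D_v\hat Sy_j)_j$ converges in law to a matrix that almost surely has full rank. Having full rank is an open condition. So, with probability tending to one, the block of $\hat S$ between the leaves below $v$ and the other leaves has rank at least $\min\{s,p_v\}$. In any MAR realization these two groups are conditionally independent given $x_v$, so this rank is at most the dimension of $x_v$.

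*Part 2.* Let $\mathcal B$ be $\mathcal A$ followed by the quotient by the $(t+1)$-dimensional space $\{(\tau_{s(v)}a_v)_v:\tau\in\mathbb R^{t+1}\}$. It has rank $(t+1)(p-1)$. Let $\Pi$ be the projector onto $(\ker\mathcal B)^\perp$, with orthogonality taken in the Fisher norm. By (7), $\Pi(\hat S-\Sigma)=\Pi E+o_P(N^{-1/2})$. Hence
$$N\|\hat S-\Sigma\|_\Sigma^2\ge N\|\Pi(\hat S-\Sigma)\|_\Sigma^2,$$
and the right side converges in law to $\chi^2_{(t+1)(p-1)}$. A Taylor expansion gives $2\,\mathrm{KL}=(1+o_P(1))\|\hat S-\Sigma\|_\Sigma^2$. ∎

*Remark:* The theorem covers the scaling $\gamma\propto N^{-1/2}$ used in [1]. On a complete $q$-ary tree it forces a state of dimension at least $t-\lceil\log_qt\rceil$. Scalar processes form a regular model with $p+|\mathcal V|-1<5p/2$ parameters, and for an efficient estimator in that model $2N\cdot\mathrm{KL}$ is asymptotically chi-square with that many degrees of freedom. So Part 2 is a loss of order at least $t$.

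### C. The Exact Dimensions Returned by the SDP

For rank recovery one usually takes the penalty larger than the noise [2]. We can then identify the dimensions exactly.

**Theorem 3:** Let the process be incoherent, and let $\mathcal K=\mathcal K_M$ with $M>M^\star$ fixed. Let $\tau_s=\gamma_N\lambda_s$, where $\lambda_0>\dots>\lambda_t\ge0$ are fixed and $\gamma_N$ is deterministic with $N^{1/2}\gamma_N\to\infty$ and $N^{1/4}\gamma_N\to0$. Then, with probability tending to one,

$$\operatorname{rank}\hat L_v=\min\{s(v)+1,\ p_v\}\qquad\text{for every latent }v.$$

Moreover $\hat L\to L^\star$ in probability, and every eigenvalue of $\hat L_v$ except the largest is $o_P(N^{-1/2})$.

*Proof:* Constants may now also depend on $\lambda$. Since $\nu=O_P(\gamma_N)$, Lem. 4 gives

$$\|\rho\|=o_P(\gamma_N),\qquad\|\mathcal A\rho\|=o_P(N^{-1/2}),\qquad\zeta/\gamma_N=o_P(N^{-1/2}).\tag{8}$$

*Upper bound.* For latent $v$ we have $G_v=G_v^\star-D_v\rho D_v$ and $G_v^\star\succeq c\gamma_N\Pi_v$. So, with probability tending to one, $G_v$ is positive definite on $\operatorname{range}(\Pi_v)$, a hyperplane in $\operatorname{range}(D_v)$.

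For latent $v\ne r$ put
$$U_v=\{\hat L_vy:\ y=D_vy,\ \hat L_{\mathcal Pv}y=0\}.$$
Then $\dim U_v\ge\operatorname{rank}\hat L_v-\operatorname{rank}\hat L_{\mathcal Pv}$. Each $z=\hat L_vy\in U_v$ also lies in the range of $F_{\mathcal Pv}(\hat L)$, because $F_{\mathcal Pv}(\hat L)y=Mz$. Subtracting a small positive multiple of $zz^T$ from $\hat L_v$ therefore keeps $\hat L_v$ and $F_{\mathcal Pv}$ positive semidefinite. It only increases $F_v$, if that constraint is present.

By (3), $z^TG_vz\le0$ on $U_v$, and so $\dim U_v\le1$. The same argument applies at the root with $U_r=\operatorname{range}(\hat L_r)$. Induction gives $\operatorname{rank}\hat L_v\le s(v)+1$. The bound $p_v$ is trivial.

*Lower bound.* For every $v$ put $J_v=\Pi_v\hat L_v\Pi_v\succeq0$. There is a unique $z_v\in\operatorname{range}(D_v)$ such that
$$\hat L_v=L_v^\star+\tfrac12(a_vz_v^T+z_va_v^T)+J_v.$$
At leaves $J_v=0$. At latent vertices $c\gamma_N\operatorname{tr}J_v\le\zeta$, so $J_v=o_P(N^{-1/2})$ by (8). Interlacing gives the assertion about eigenvalues.

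Summing over $v$ gives $\hat S-\Sigma=\mathcal A^*z+\sum_vJ_v$. By (4), (8) and Lem. 1,
$$z=(\mathcal A\mathcal A^*)^{-1}\mathcal A(E-Y)+o_P(N^{-1/2}).\tag{9}$$
In particular $\hat L\to L^\star$. Here $Y$ is deterministic, and $\sqrt N(\mathcal A\mathcal A^*)^{-1}\mathcal AE$ has a nondegenerate Gaussian limit.

By nesting, $\operatorname{range}(\hat L_v)$ contains the $s(v)+1$ vectors $D_v\hat L_ua_u$ with $u\in[r,v]$. Each
$$\hat L_ua_u=L_u^\star a_u+\tfrac12(\|a_u\|^2I+a_ua_u^T)z_u$$
is an invertible affine function of $z_u$. Let $m=\min\{s(v)+1,p_v\}$, and form an $m\times m$ matrix from $m$ of these vectors and $m$ coordinates below $v$. By (9), $\sqrt N$ times this matrix equals $B_N+\Xi_N$, where $B_N$ is deterministic and $\Xi_N$ converges in law to a nondegenerate Gaussian matrix $\Xi$.

If a square matrix of order $m$ has $\sigma_{\min}\le\delta$, some column is within $\sqrt m\,\delta$ of the span of the others. Conditioning on the other columns gives the standard bound $\Pr(\sigma_{\min}(B+\Xi)\le\delta)\le C\delta$, uniformly in $B$. By Skorokhod's representation we may assume $\Xi_N\to\Xi$ almost surely. Then
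$$\Pr(B_N+\Xi_N\text{ is singular})\le C\delta+\Pr(\|\Xi_N-\Xi\|>\delta).$$
Letting $N\to\infty$ and then $\delta\to0$ shows that $\operatorname{rank}\hat L_v\ge m$ with probability tending to one. ∎

*Remark:* Under these hypotheses, counting only the eigenvalues above $N^{-1/2}$ gives the correct dimensions with probability tending to one. Our results therefore need not conflict with simulations, such as those in [1], in which ranks are determined numerically. The next section gives a failure that does not involve exact ranks.

## VI. Sample Complexity on Deep Trees

Fix an integer $q\ge3$ and numbers $\theta\in(1,q)$ and $\kappa>1$. In this section constants depend only on $q,\theta,\kappa$. On the complete $q$-ary tree let $h(v)=t-s(v)$ be the height of $v$, and consider the self-similar process

$$a=\mathbf1,\qquad Q_v=(\theta/q)^{h(v)}.\tag{10}$$

It is incoherent, $L_v^\star=\theta^{h(v)}e_ve_v^T$, and $M^\star=\theta$.

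For a decomposition $L$ put $\Gamma_v(L)=D_v\big(\sum_{u\in[r,v]}L_u\big)D_v$. This is the covariance of the state at $v$, expressed in leaf coordinates.

*Definition 4:* A decomposition $L$ is *$\varepsilon$-accurate* if $\|\Gamma_v(L)-\Gamma_v(L^\star)\|\le\varepsilon\|\Gamma_v(L^\star)\|$ for all $v\in\mathcal V$.

### A. A Lower Bound for the SDP

**Theorem 4:** There are $c,C,\varepsilon_0>0$ such that, for the process (10) and any $t\ge2$, $N\ge1$ and $\varepsilon\le\varepsilon_0$, the following holds with probability at least $1-C/t$. If (1) has an $\varepsilon$-accurate minimizer over $\mathcal K_M$ for some weights and some $M\ge\kappa\theta$, then

$$N\ge c\,t^{-3}\min\{q/\theta,\ (1-C\varepsilon^2)M\}^t.$$

In particular, for $\theta=\sqrt q$ and small enough $\varepsilon_0$, this forces $N\ge c\sqrt p/t^3$.

*Proof:* Choose one vertex $v_h$ at each height $h=1,\dots,t$. With probability at least $1-1/t-8/p$,

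$$e_{v_h}^T\hat\Sigma e_{v_h}\le t^2e_{v_h}^T\Sigma e_{v_h}\quad\text{for all }h,\qquad\operatorname{tr}\hat\Sigma\ge p/2.\tag{11}$$

The first part is Markov's inequality. The second is Chebyshev's inequality, since $\Sigma\succeq I$ implies that $N\operatorname{tr}\hat\Sigma$ dominates a $\chi^2_{Np}$ variable. The rest of the argument is deterministic.

Suppose $\hat L$ is $\varepsilon$-accurate. At height $h$ we have $\|\Gamma_v(L^\star)\|\le C\theta^h$, because $\theta<q$. Also $L_r=\Gamma_r$ and $L_v=\Gamma_v-D_v\Gamma_{\mathcal Pv}D_v$ for $v\ne r$. The block $D_vS(L)D_v$ is $\Gamma_v$ plus one block diagonal matrix for each lower height. Since $\theta>1$, it follows that

$$\|\hat L_v-L_v^\star\|\le C\varepsilon\theta^h,\qquad\|D_v\hat SD_v\|+\|D_v\Sigma D_v\|\le C\theta^h.\tag{12}$$

*Multipliers.* The cone $\mathcal K_M$ is defined by (2), $L_r\succeq0$, and nonnegativity at the leaves. The point $L_v=D_v$ is strictly feasible. So there are multipliers $H_r\succeq0$ and $Z_v=D_vZ_vD_v\succeq0$ with
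$$H_r\hat L_r=0,\qquad Z_vF_v(\hat L)=0,\qquad G_v=H_v-Z_v\quad(v\text{ latent}).$$
Here $H_v=MD_vZ_{\mathcal Pv}D_v$ for $v\ne r$, and $Z_v=0$ at height one.

Put $b_0=0$ and $b_h=\max_{h(v)=h}\|H_v\|$ for $h\ge1$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Thus $\|Z_v\|\le(q/M)b_{h-1}$ at height $h$. From $H_v=G_v+Z_v$, $\hat\Sigma\succeq0$ and (12),

$$b_h\le\tau_{t-h}+C\theta^h+(q/M)b_{h-1}.\tag{13}$$

*Accuracy bounds the weights.* Let $v=v_h\ne r$ and $v'=\mathcal Pv$. The matrix
$$F_{v'}(L^\star)=\theta^h\Big(M\sum_{u\in\mathcal Cv'}e_ue_u^T-\theta e_{v'}e_{v'}^T\Big)$$
preserves the span of the $e_u$ and has eigenvalues at least $\theta^h(M-\theta)$ on it. So $F_{v'}(L^\star)y=e_v$ for some $y$ with $\|y\|\le\theta^{-h}/(M-\theta)$.

By (12) and $M\ge\kappa\theta$, the vector $f=e_v-F_{v'}(\hat L)y$ has norm at most $C\varepsilon$. Complementarity gives
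$$e_v^TH_ve_v=Mf^TZ_{v'}f\le C_1\varepsilon^2b_h$$
for a constant $C_1$. At the root the same bound follows from $e_r^TH_re_r=f^TH_rf$ with $f=e_r-\theta^{-t}\hat L_re_r$. Since $Z_v\succeq0$ and $\hat S\succeq0$, (11) and (12) give

$$\tau_{t-h}=e_v^T(G_v+R)e_v\le C_1\varepsilon^2b_h+Ct^2\theta^h.\tag{14}$$

*The bound on $N$.* Choose $\varepsilon_0$ with $C_1\varepsilon_0^2\le\frac12$. Put $M'=(1-C_1\varepsilon^2)M$ and $\omega=\max\{\theta,q/M'\}$. By (13) and (14),
$$b_h\le Ct^2\theta^h+(q/M')b_{h-1},$$
and hence $b_h\le Ct^3\omega^h$. At the root,
$$\hat\Sigma=\hat S+\tau_0I-H_r+Z_r\preceq Ct^3\omega^tI.$$
But $\hat\Sigma$ has rank at most $N$, so (11) gives $\|\hat\Sigma\|\ge q^t/(2N)$. Therefore $N\ge ct^{-3}(q/\omega)^t$, which is the stated bound. For the last assertion, take $\varepsilon_0$ so small that $(1-C_1\varepsilon_0^2)\kappa\ge1$. ∎

*Remark:* A generous choice of $M$ strengthens the bound. If $\theta=q^\beta$ and $M\ge\max\{\kappa\theta,2q/\theta\}$, it reads $N\ge cp^{1-\beta}/t^3$, which is nearly linear in $p$ for small $\beta$.

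### B. A Comparison Estimator

The difficulty in Thm. 4 is not intrinsic to the process. To make the comparison under the same accuracy criterion, we give a variant of the recursive estimator of [8].

*Proposition 1:* Consider the scalar processes on the complete $q$-ary tree for which every $a(i)$ and every $Q_v(q/\theta)^{h(v)}$ lies in $[\frac12,2]$. For $\varepsilon$ below a positive constant, there is an estimator that, for every process in this class, uses $Ct^3/\varepsilon^2$ samples and returns an $\varepsilon$-accurate scalar process with probability at least $1-1/p$.

*Proof:* Write $\Gamma_v(L^\star)=\pi_ve_ve_v^T$, so that $c\theta^{h(v)}\le\pi_v\le C\theta^{h(v)}$. Put $\delta=c_0\varepsilon/\sqrt t$ for a small constant $c_0$. We construct nonnegative unit vectors $\hat e_v\in\operatorname{range}(D_v)$ from the leaves upward, using $Ct/\delta^2$ fresh samples at each height. At a leaf, $\hat e_v=e_v$ is a coordinate vector.

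Suppose the sine of the angle between $\hat e_u$ and $e_u$ is at most $\delta\sqrt{h-1}$ for all $u$ at height $h-1$. Let $v$ have height $h$, and let $\xi$ be a fresh sample. For distinct $u,u'\in\mathcal Cv$, the covariance of $\hat e_u^T\xi$ and $\hat e_{u'}^T\xi$ is $g_ug_{u'}$, where
$$g_u=\sqrt{\pi_v}\,\hat e_u^Te_v\ge c\theta^{h/2}.$$
Their variances are at most $C\theta^h$. Let $\hat m_{uu'}$ be the empirical covariances. Using two siblings $u',u''$ of $u$, set
$$\hat g_u=(\hat m_{uu'}\hat m_{uu''}/\hat m_{u'u''})^{1/2}.$$
By Bernstein's inequality and a union bound, $|\hat g_u-g_u|\le\delta g_u$ throughout this height, except with probability $1/(2tp)$.

Put $f_v=\sum_u\hat g_u\hat e_u$, $\hat e_v=f_v/\|f_v\|$ and $\hat\Gamma_v=f_vf_v^T$. The distance from $e_v$ to the span of the $\hat e_u$ is at most $\delta\sqrt{h-1}$. The vector $f_v/\sqrt{\pi_v}$ lies in this span, within $\delta$ of the projection of $e_v$. By Pythagoras,
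$$\|f_v/\sqrt{\pi_v}-e_v\|\le\delta\sqrt h.$$
This continues the induction and gives $\|\hat\Gamma_v-\Gamma_v(L^\star)\|\le\varepsilon\pi_v$.

At the leaves define $\hat\Gamma_v$ from the empirical variances. These all have relative error at most $\varepsilon$, except with probability $1/(2p)$. Finally put $\hat L_r=\hat\Gamma_r$ and $\hat L_v=\hat\Gamma_v-D_v\hat\Gamma_{\mathcal Pv}D_v$. Each $\hat L_v$ is a multiple of $\hat e_v\hat e_v^T$ and lies within $C\varepsilon\theta^{h(v)}$ of $L_v^\star$, so the multiple is positive for small $\varepsilon$. Thus $\hat L$ is a scalar process with $\Gamma_v(\hat L)=\hat\Gamma_v$. ∎

## VII. Conclusions

On the trees considered here, exact recovery of scalar MAR processes does not extend to consistent recovery by (1), for any admissible convex constraint set. In the regime of Thm. 3, each ancestor of a vertex adds exactly one dimension to its state, up to the number of leaves below it. On deep self-similar trees with $M\ge\kappa M^\star$, the SDP also needs exponentially more samples, as a function of the depth, than a recursive estimator.

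We have not treated $M\le M^\star$, where the true process lies on the boundary of the cone or outside it, nor penalties that are nonlinear in the decomposition. Thms. 2–4 use the least-squares loss of [1]. We do not know whether the exponent in Thm. 4 is attained, or whether another loss can remove that bound.
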